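# On the Space Complexity of Linear Programming over a Random Polytope

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kalai, Raz and Regev constructed fixed polyhedra over which Linear Programming is P-complete, with the objective function as the only input. We ask whether such polyhedra are exceptional or typical. We study the polytope $H=\{x\in\mathbb R^d: \|Ax\|_\infty\le 1\}$, where $A$ is a $\lceil\alpha d\rceil\times d$ matrix of independent standard Gaussians and $\alpha>1$ is any constant. The polytope is random and the objective is worst-case. Our results hold with probability $1-o(1)$ over $A$.

We first show that *every* polytope with at most $\beta\sqrt d/\log d$ facets is a face of $H$, up to an affine map and a factor of $1\pm d^{-10}$. Here $\beta>0$ depends only on $\alpha$. The bound on the number of facets is optimal up to a factor of $O(\sqrt{\log d})$.

We then show that computing $\max_{x\in H}c\cdot x$ is P-hard under non-uniform log-space reductions. For every constant $\gamma>0$, approximating it within a factor of $1+d^{-\gamma}$ is P-hard under non-uniform polylog-space reductions of quasi-polynomial size. In contrast, a standard subgradient method attains a factor of $1+1/\mathsf{polylog}(d)$ in polylogarithmic space.

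**Categories and Subject Descriptors:** G.1.6 [Optimization]; F.1.3 [Complexity Measures and Classes]

**Keywords:** Linear programming, random polytopes, preprocessing, P-hardness, universality

## 1. INTRODUCTION

Many applications solve a sequence of linear programs that share their constraints, and often these constraints are chosen at random. In compressed sensing [4], for example, one draws a matrix $A$ once, and then computes $\min\{\|y\|_1: A^Ty=c\}$ for many vectors $c$. By duality, this is the value of the program

$$\text{maximize } c\cdot x\qquad\text{subject to } -\mathbf 1\le Ax\le \mathbf 1;\ \ x\in\mathbb R^d .$$

Throughout the paper, $\alpha>1$ is a constant, $n=\lceil\alpha d\rceil$, and $A$ is an $n\times d$ matrix of independent standard Gaussians. We denote the feasible polytope by $H=H(A)$. For any polytope $K$, we write $\mathrm{val}_K(c)=\max_{x\in K}c\cdot x$.

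### 1.1 Linear Programming over a Fixed Polyhedron

Linear Programming is P-complete, as shown by Dobkin, Lipton and Reiss [7], and Serna [19] extended this to approximation. Kalai, Raz and Regev [12] showed that the hardness survives unbounded preprocessing of the constraints. They gave one fixed family of polyhedra for which exact optimization is hard. Using no-signaling proofs [13], they gave another for which approximation is hard.

The polyhedra of [12] are designed to encode computations. Other structured families are known to contain arbitrary 0/1 or rational polytopes as faces or projections of faces. Examples are traveling salesman polytopes [2], three-way transportation polytopes [6] and local marginal polytopes [18].

Random constraints, on the other hand, are usually a source of tractability. The average-case and smoothed analyses of the simplex method [3, 20] are of this kind, but they fix the objective before the constraints are drawn. Some properties of $H$ are known to hold for all objectives at once, such as the neighborliness of its polar [4, 8] and the recent cotype bounds of Huang and Tikhomirov [11]. We know of no earlier P-hardness result for a random polytope.

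### 1.2 Our Results

We ask whether Linear Programming with preprocessing is hard for *most* polytopes. In the model above, the answer is yes.

Our first result (Theorem 1) is geometric. Suppose that $m\log(d/\varepsilon)$ is at most a small constant times $\sqrt d$. Then, with high probability, every polytope with at most $m$ facets occurs as a face of $H$, up to an affine map and a factor of $1\pm\varepsilon$. One consequence is that some two-dimensional projection of $H$ has $2^{\Omega(d^{1/4})}$ vertices.

These faces are tiny, so an approximation algorithm could ignore them. Our second result (Theorem 7) removes this limitation. It simulates optimization over any polytope with $m$ facets, with error $\varepsilon$, by optimization over $H$ with relative error $(\varepsilon/m)^{O(1)}$. The dimension must again be large enough, but the required accuracy does not depend on it.

Combining the simulation with [7, 12], we obtain hardness for a $1-o(1)$ fraction of the polytopes $H$ (Theorem 8). Computing $\mathrm{val}_H$ is P-hard under log-space reductions with polynomial advice. Approximating it within $1+d^{-\gamma}$, for any constant $\gamma>0$, is P-hard under polylog-space reductions with quasi-polynomial advice. The factor cannot be raised much: a standard method computes a $(1+\varepsilon)$-approximation in space $O((\log d+\varepsilon^{-2})\log d)$, for inputs of length $\mathsf{poly}(d)$ (Theorem 10).

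The advice depends on $H$, and we do not know how to find it efficiently. This does not weaken the conclusion about preprocessing. A space-$S$ algorithm with unbounded preprocessing is naturally modeled as a branching program of size $2^{O(S)}$ that depends arbitrarily on $H$, and the advice can be wired into it. Thus, if even one percent of the polytopes in every large dimension admit exact algorithms of space $d^{o(1)}$, then every language in P has branching programs of size $2^{t^{o(1)}}$ on inputs of length $t$.

Our proofs use the Gaussian distribution, and we leave open the case of matrices with $\pm1$ entries.

### 1.3 Organization of the Paper

Section 2 treats faces, and Section 3 gives the simulation. The hardness results are derived in Section 4, and the algorithm is in Section 5.

## 2. THE FACES OF A RANDOM POLYTOPE

Call a polytope $Q\subset\mathbb R^k$ *rounded* if it contains the unit ball and lies in the ball of radius $k$, both centered at the origin. By John's theorem, every polytope of dimension $k\ge1$ is affinely equivalent to a rounded one.

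**Theorem 1.** *For every $\alpha>1$ there is $\beta>0$ such that the following holds. Let $m\ge2$ and $0<\varepsilon\le 1/2$ satisfy $m\log(d/\varepsilon)\le\beta\sqrt d$. With probability at least $1-1/d$, for every rounded polytope $Q\subset\mathbb R^k$ with at most $m$ facets, some face of $H$ is affinely equivalent to a polytope $Q'$ with*
$$(1-\varepsilon)Q\subseteq Q'\subseteq(1+\varepsilon)Q .$$

*High-level idea.* Set aside $m$ rows of $A$. The other rows define a polytope with exponentially many $k$-dimensional faces whose linear spans make constant angles with one another. Each face sees a different restriction of the $m$ reserved rows, and we want one face to see the inequalities of $Q$. We reveal the reserved rows as a sum of Gaussian matrices of decreasing variance, and run a tournament among the faces. In every round, the winners get closer to their target by a constant factor.

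Exponentially many choices are also what give exponential precision in random subset sum [15], which was used to find arbitrary networks inside random neural networks [17]. Revealing randomness in independent installments is the familiar sprinkling technique.

### 2.1 Preliminaries

#### 2.1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The rows of $A$ are $a_i$, and $A_I$ consists of the rows indexed by $I$. A *Gaussian matrix* has independent standard Gaussian entries. We use $\log$ for the base-2 logarithm. Unless stated otherwise, implicit constants depend only on $\alpha$, and $d$ is sufficiently large.

A rounded polytope in $\mathbb R^k$ with at most $m$ facets has $k<m$. It can be written as $\{z:Bz\le\mathbf 1\}$, where $B$ is an $m\times k$ matrix whose rows have norm at most 1. (Some rows may be zero.) We call any matrix with such rows *admissible*.

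Two subspaces are *$\theta$-separated* if every unit vector of either one is at distance at least $\theta$ from the other.

#### 2.1.2 Gaussian Matrices

We use four known facts. In the first two, $G$ is a standard Gaussian vector. The constants in these facts are absolute.

1. **Concentration** [22]. A 1-Lipschitz function of $G$ exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
2. **Sudakov's inequality** [22]. If $v_1,\dots,v_M$ are at pairwise distance at least $\theta$, then $\mathbb E\max_j G\cdot v_j=\Omega(\theta\sqrt{\ln M})$.
3. **Extreme singular values** [5]. For $r\ge r'$, the singular values of an $r\times r'$ Gaussian matrix lie within $\sqrt{r'}+u$ of $\sqrt r$, with probability at least $1-2e^{-u^2/2}$.
4. **Szarek's bound** [21]. There is $\sigma_0>0$ such that, for $1\le j\le r/2$, an $r\times r$ Gaussian matrix has at most $j$ singular values in $[0,\sigma_0j/\sqrt r]$, with probability $1-O(e^{-\Omega(j^2)})$.

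The next lemma is standard. Its second part goes back to Kashin [14].

**Lemma 2.** *There is a constant $C\ge1$ such that the following holds. Let $A'$ be an $n'\times d'$ Gaussian matrix, with $(1+\alpha)d/2\le n'\le n$ and $d/2\le d'\le d$. With probability $1-e^{-\Omega(d)}$, for all $x$ and $y$,*
$$C^{-1}\sqrt d\,\|x\|\le\|A'x\|\le C\sqrt d\,\|x\|,\tag{1}$$
$$\sqrt d\,\|y\|\le C\left(\|A'^Ty\|+\|y\|_1\right).\tag{2}$$

*Proof.* Fact 3 gives (1). With a union bound, it also gives an integer $s=\Omega(d)$ such that $\|A'^Ty'\|\ge\sqrt d\,\|y'\|/2$ for all $y'$ with at most $s$ nonzero entries. Write $y=y'+y''$, where $y'$ keeps the $s$ entries of largest absolute value. Then $\|y''\|\le\|y\|_1/\sqrt s$ and
$$\sqrt d\,\|y'\|/2\le\|A'^Ty\|+\|A'\|\,\|y''\|.$$
These imply (2), after enlarging $C$. $\square$

By (1), the polytope $H(A')$ lies in a ball around the origin of some constant radius $R\ge1$.

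### 2.2 Matching a Target on One of Many Subspaces

**Lemma 3.** *For every $\theta\in(0,1]$ there is $C_\theta$ such that the following holds. Let $V_1,\dots,V_N\subseteq\mathbb R^d$ be nonzero, pairwise $\theta$-separated subspaces, with orthogonal projections $P_j$. Let $T_1,\dots,T_N$ be $m\times d$ matrices. Suppose that $\ell,b\ge1$ satisfy, for all $j$,*
$$m\dim V_j\le\ell,\qquad\|T_j\|_F^2\le\ell,\qquad\ln N\ge C_\theta\,\ell b .$$
*Let $G$ be an $m\times d$ Gaussian matrix. With probability at least $1-C_\theta b\,e^{-\ell/C_\theta}$, some $j$ satisfies $\|(G-T_j)P_j\|_F\le2^{-b}\sqrt\ell$.*

*Proof.* Let $M=\lceil e^\ell\rceil$. By Sudakov's inequality, there is $a\in(0,1]$, depending only on $\theta$, such that any $M$ vectors at pairwise distance at least $\theta$ have expected Gaussian maximum at least $2a\sqrt\ell$. Set
$$q=\sqrt{1-a^2/16},\qquad r_i=4q^i\sqrt\ell .$$
Let $h=O_\theta(b)$ be the first index with $r_h\le2^{-b}\sqrt\ell$. For $1\le i\le h$, set
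$$\xi_i=\frac{a\,r_{i-1}}{16\sqrt\ell}=\frac{aq^{i-1}}4 .$$
Since $\sum_{i=1}^h\xi_i^2\le1$, we can write $G=\sum_{i=0}^h\xi_iG_i$, with $\xi_0\in[0,1]$ and independent Gaussian matrices $G_i$. Define
$$E_j^{(i)}=(T_j-\xi_0G_0-\dots-\xi_iG_i)P_j .$$
Say that $j$ is *alive after round $i$* if $\|E^{(i)}_j\|_F\le r_i$. We need an index that is alive after round $h$.

For round 0, note that $\mathbb E\|G_0P_j\|_F\le\sqrt\ell$. By concentration, each $j$ is alive with probability at least $1-e^{-2\ell}$. By Markov's inequality, at least $N/2$ indices are alive, except with probability $2e^{-2\ell}$.

For round $i\ge1$, condition on $G_0,\dots,G_{i-1}$ and consider a group of $M$ live indices. Write $E_j^{(i-1)}=e_j\hat E_j$, where $0\le e_j\le r_{i-1}$, $\|\hat E_j\|_F=1$, and the rows of $\hat E_j$ lie in $V_j$. Applying separation row by row gives $\|\hat E_j-\hat E_{j'}\|_F\ge\theta$ for $j\ne j'$. Hence, except with probability $e^{-a^2\ell/2}$, some $j$ in the group satisfies
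$$\langle G_i,\hat E_j\rangle\ge a\sqrt\ell .$$
Except with probability $Me^{-9\ell/2}\le e^{-\ell}$, all indices in the group satisfy $\|G_iP_j\|_F\le4\sqrt\ell$. When both events hold, that index $j$ has
$$\|E^{(i)}_j\|_F^2\le e_j^2-2\xi_ie_ja\sqrt\ell+16\xi_i^2\ell=e_j^2-\frac{a^2}{8}r_{i-1}e_j+\frac{a^2}{16}r_{i-1}^2 .$$
The right side is convex in $e_j$, and is at most $r_i^2$ at both $e_j=0$ and $e_j=r_{i-1}$. So the group contains an index that stays alive, except with probability $2e^{-a^2\ell/2}$.

Split the live indices into as many disjoint groups of size $M$ as possible. By Markov's inequality, at least half of the groups succeed, except with probability $4e^{-a^2\ell/2}$. Thus, as long as there are at least $M$ live indices, a round divides their number by at most $4M$. It suffices that $N\ge2(4M)^h$, which holds for large $C_\theta$. Summing the failure probabilities over the rounds completes the proof. $\square$

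### 2.3 Many Separated Faces

Let $A_0$ consist of the first $n_0\ge(1+\alpha)d/2$ rows of $A$, and let $H_0=H(A_0)$. For a parameter $\delta$, a row of $A_0$ is *tight* at $x$ if $|a_i\cdot x|=1$, and *nearly tight* if $1-\delta\le|a_i\cdot x|<1$.

For a set $I$ of rows and $s\in\{\pm1\}^I$, let $\Pi_s$ be the orthogonal projection onto $s^\perp$. For a parameter $\nu\ge0$, let $V(I,s)$ be the span of the right singular vectors of $\Pi_sA_I$ with singular value at most $\nu\sqrt d$, including the kernel. This subspace depends only on $A_I$ and $s$. It contains $\ker A_I$ and every solution of $A_Ix=s$.

**Lemma 4.** *There are constants $\theta,\beta_1,C_1>0$ such that the following holds. Let $U\subset\mathbb R^d$ be a fixed subspace of codimension $D$, where $1\le D\le\beta_1d$, and let $\delta,p\in(0,1/2]$. Assume either that $\nu=0$, or that $D\ge C_1\sqrt d$ and $\nu=\sigma_0D/d$. With probability at least $1-2p-e^{-\Omega(d)}$, the matrix $A_0$ satisfies (1), and there are $N=e^{\Omega(d)}$ points $x_j\in H_0\cap U$ such that:*

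1. *The set $I_j$ of rows that are tight at $x_j$ has size $d-D$, and at most $\delta n/p$ rows are nearly tight at $x_j$.*
2. *With $s_j=A_{I_j}x_j$, the subspaces $V_j=V(I_j,s_j)$ have dimension at most $3D$ and are pairwise $\theta$-separated.*

*Proof.* We apply Lemma 2 both to $A_0$ and to its restriction $A'$ to $U$.

*Step 1: every small set of rows can be made tight.* This is the usual neighborliness argument [4, 8]. Let $S$ be any set of $\lfloor d/(4C^2)\rfloor$ rows, with indicator vector $\mathbf 1_S$. If $A'^Ty=0$, then (2) gives $\|y_S\|_1\le\sqrt{|S|}\,\|y\|\le\|y\|_1/2$, and so $\|\mathbf 1_S+y\|_1\ge|S|$. By duality,
$$\max_{x\in H_0\cap U}\ \sum_{i\in S}a_i\cdot x=\min_{A'^Ty=0}\|\mathbf 1_S+y\|_1=|S| .$$
Hence the face $\{x\in H_0\cap U:A_Sx=\mathbf 1\}$ is nonempty. Let $x(S)$ be its lexicographically largest point. This is a vertex of $H_0\cap U$, so almost surely it has exactly $d-D$ tight rows.

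*Step 2: few rows are nearly tight.* We use a standard leave-one-out argument. Fix $S$ and $i\notin S$. Delete row $i$ from the definition of the face, and let $x^{(i)}$ be the lexicographically largest point of the resulting set, or $0$ if there is none. If $x(S)$ exists and row $i$ is not tight there, then $x(S)=x^{(i)}$ by convexity.

The point $x^{(i)}$ is independent of $a_i$. The absolute value of a centered Gaussian of any variance has density at most 1 on $[1/2,1]$. So row $i$ is nearly tight at $x(S)$ with probability at most $\delta$.

Call $S$ *bad* if $x(S)$ exists and has more than $\delta n/p$ nearly tight rows. Each $S$ is bad with probability at most $p$. Except with probability $2p$, at most half of the sets $S$ are bad.

*Step 3: the tight sets can be chosen far apart.* A set $I$ of at most $d$ rows misses at least a $\frac{\alpha-1}{\alpha+1}$ fraction of the rows of $A_0$. By Hoeffding's inequality, there is an integer $r=\Omega(d)$ such that a uniformly random $S$ has $|S\setminus I|<r$ with probability $e^{-\Omega(d)}$.

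Now choose points greedily. Given $x_1,\dots,x_{j-1}$, take a set $S$ that is not bad and has at least $r$ elements outside each of $I_1,\dots,I_{j-1}$, and let $x_j=x(S)$. By a union bound, this is possible for $N=e^{\Omega(d)}$ steps. The tight sets have equal size, so $|I_{j'}\setminus I_j|\ge r$ for all $j\ne j'$.

*Step 4: the dimension.* If $\nu=0$, then almost surely $\dim V_j=D+1$. Otherwise, apply Szarek's bound to the first $d-D$ columns of $A_I$, for every $I$ of size $d-D$. For large $C_1$, a union bound over the at most $2^n$ sets shows that every such $A_I$ has at least $d-2D$ singular values larger than $\nu\sqrt d$, except with probability $e^{-d}$. Passing to $\Pi_sA_I$ is a rank-one change, which loses at most one of them. Thus $\dim V_j\le2D+1\le3D$.

*Step 5: separation.* We claim that, for a small constant $\eta>0$, the following holds except with probability $e^{-\Omega(d)}$. For every $(I,s)$ with $\dim V(I,s)\le3D$, every set $J$ of $r$ rows disjoint from $I$, every $s'\in\{\pm1\}^J$, and every unit vector $u\in V(I,s)$,
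$$\mathrm{dist}(A_Ju,\mathbb Rs')>\eta\sqrt d .\tag{3}$$

Fix $I,s,J,s'$ and condition on $A_I$. Take an $\eta$-net of the unit sphere of $V(I,s)$ of size at most $(3/\eta)^{3D}$. If (1) holds and (3) fails, then some net point $u'$ has $\|\Pi_{s'}A_Ju'\|\le(1+C)\eta\sqrt d$. For fixed $u'$, the vector $\Pi_{s'}A_Ju'$ is a standard Gaussian in dimension $r-1=\Omega(d)$. Bounding its density by its maximum shows that this event has probability at most $(C'\eta)^{r-1}$, for a constant $C'$. The total probability is therefore at most
$$9^n\,(3/\eta)^{3D}\,(C'\eta)^{r-1}.$$
Take $\beta_1$ so small that $3D\le r/2-1$. Then this bound is at most $e^{-d}$ for a small enough constant $\eta$, which proves the claim.

Decrease $\beta_1$ further so that $\nu\le\eta/2$. Let $j\ne j'$, let $u\in V_j$ be a unit vector, and let $v$ be its projection onto $V_{j'}$. Choose $J\subseteq I_{j'}\setminus I_j$ of size $r$, and let $s'$ be the restriction of $s_{j'}$ to $J$. By the definition of $V_{j'}$, we have $\mathrm{dist}(A_Jv,\mathbb Rs')\le\nu\sqrt d$. Together with (1) and (3), this gives $\|u-v\|\ge\eta/(2C)$. Set $\theta=\eta/(2C)$. $\square$

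### 2.4 Proof of Theorem 1

We first define the targets, in a form that also serves Section 3. Fix points $x_j$ as in Lemma 4 and a scale $\rho\in(0,1)$. For each $j$, fix a $d\times k$ matrix $Y_j$ with orthonormal columns in $\ker A_{I_j}$. For an admissible $m\times k$ matrix $B$, set
$$\varphi_j=\frac{A_{I_j}^Ts_j}{|I_j|},\qquad\pi_j=Y_j^T(\mathrm{Id}-x_j\varphi_j^T),\qquad T_j(B)=(1-\rho)\mathbf 1\varphi_j^T+B\pi_j .$$
By (1), both $\|\varphi_j\|$ and $\|\pi_j\|$ are $O(1)$, and $\|T_j(B)\|_F=O(\sqrt m)$. Every point $x=x_j+\rho Y_jz$ satisfies
$$x\in V_j,\qquad\varphi_j\cdot x=1,\qquad\pi_jx=\rho z,\qquad T_j(B)x=\mathbf 1-\rho(\mathbf 1-Bz).\tag{4}$$
Thus, on these points, the inequalities $T_j(B)x\le\mathbf 1$ say exactly that $Bz\le\mathbf 1$.

**Lemma 5.** *There is a constant $\beta_2>0$ such that the following holds. Fix the data above, and let $g\ge1$, $k<m$ and $D\le2mg$. Let $0<\zeta\le\min(g/d,1/2)$, and suppose that $b=\log(1/\zeta)$ satisfies $m^2(g+b)b\le\beta_2d$. Let $G$ be an $m\times d$ Gaussian matrix. With probability at least $1-\zeta$, for every admissible $B$ there is $j$ with*
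$$\left\|\left(G/\sqrt g-T_j(B)\right)P_j\right\|\le\zeta .\tag{5}$$

*Proof.* Let $\ell=\beta'd/b$, where the constant $\beta'\le1$ is small enough that $\ln N\ge3C_\theta\ell b$. Then $\ell\ge(\beta'/\beta_2)\,m^2(g+b)$. So, for small $\beta_2$, Lemma 3 applies to the targets $\sqrt g\,T_j(B)$, with $3b$ in place of $b$. For a fixed $B$, it bounds the left side of (5), for some $j$, by $\zeta^3\sqrt{d/g}\le\zeta/2$, except with probability $O(b)e^{-\Omega(\ell)}$.

The maps $B\mapsto T_j(B)$ are $O(1)$-Lipschitz, so it suffices to handle an $\Omega(\zeta)$-net of the admissible matrices. Since $m^2\le d/g\le1/\zeta$, there is such a net of size $e^{O(m^2b)}$. For small $\beta_2$, the union bound is at most $\zeta$. $\square$

*Proof of Theorem 1.* Let $G$ consist of the last $m$ rows of $A$, and $A_0$ of the others. Fix $k<m$. Apply Lemma 4 to any fixed subspace of codimension $D=k$, with
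$$\nu=0,\qquad p=d^{-2},\qquad\delta=p/(2n).$$
Then no row is nearly tight at any $x_j$. Let the columns of $Y_j$ be an orthonormal basis of $\ker A_{I_j}$, and set $\rho=\delta/(Cm\sqrt d)$. By (1), we have $x_j+\rho Y_jz\in H_0$ whenever $\|z\|\le k$.

These choices are independent of $G$. Apply Lemma 5 with $g=1$ and $\zeta=\varepsilon\rho/R$. Here $b=O(\log(d/\varepsilon))$, so its hypothesis holds for small $\beta$. Summed over $k$, the failure probability is at most $m(2p+\zeta+e^{-\Omega(d)})\le1/d$.

Given $Q=\{z:Bz\le\mathbf 1\}$, take $j$ satisfying (5), and let
$$Q'=\{z\in\mathbb R^k:\ x_j+\rho Y_jz\in H\}.$$
This polytope is affinely equivalent to the face $\{x\in H:A_{I_j}x=s_j\}$. If $x=x_j+\rho Y_jz$ lies in $H_0$, then $\|x\|\le R$, so (4) and (5) give
$$\left\|Gx-\mathbf 1+\rho(\mathbf 1-Bz)\right\|_\infty\le\varepsilon\rho .$$
If $z\in Q'$, then $Gx\le\mathbf 1$, and hence $Bz\le(1+\varepsilon)\mathbf 1$. Conversely, let $z\in(1-\varepsilon)Q$. Then $x\in H_0$ and $Gx\le\mathbf 1$. Moreover, every entry of $Gx$ is at least $1-\rho(1+k+\varepsilon)\ge-1$. So $z\in Q'$. $\square$

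### 2.5 Tightness and Shadows

For $\varepsilon=d^{-10}$, Theorem 1 allows $m=\Omega(\sqrt d/\log d)$. We show by counting that its conclusion forces $m=O(\sqrt{d/\log d})$.

Suppose that the conclusion holds for $m=8k$, with $k$ large. Then $k\le d$. Let $\Sigma$ be a maximal set of unit vectors in $\mathbb R^k$ that contains all $\pm e_i$ and has pairwise inner products at most $1-5\varepsilon$. By a volume bound, $|\Sigma|\ge\Omega(d^5)^{k-1}$. Taking the vectors $\pm e_i$ and any $6k$ other members of $\Sigma$ as the rows of $B$ gives at least $d^{(30-o(1))k^2}$ rounded polytopes. No two distinct ones satisfy $Q_2\subseteq(1+4\varepsilon)Q_1$: if $u$ is a row of $Q_1$ only, then $u/(1-5\varepsilon)$ violates this inclusion.

Now fix a $k$-dimensional face of $H$, in coordinates in which it is rounded. An affine map that takes it to an approximation of one of these polytopes has $k^2+k$ coefficients, all in $[-2k,2k]$. If the maps for $Q_1$ and $Q_2$ agree within $\varepsilon/(2k^2)$ in each coefficient, then $(1-\varepsilon)Q_2\subseteq(1+2\varepsilon)Q_1$, and so $Q_1=Q_2$. One face therefore serves at most $d^{(13+o(1))k^2}$ of the polytopes. Since $H$ has at most $3^n$ nonempty faces, we get $k^2\log d=O(d)$.

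The analyses in [3, 20] rest on polynomial bounds for the size of a projection onto a plane that is fixed in advance. For the worst plane, no such bound holds.

**Corollary 6.** *With probability at least $1-1/d$, some two-dimensional projection of $H$ has $2^{\Omega(d^{1/4})}$ vertices.*

*Proof.* The regular $2^s$-gon inscribed in the unit circle is an affine image of a polytope with $O(s)$ facets [1, 9]. Apply Theorem 1 with $\varepsilon=4^{-s}$ and $s$ a small multiple of $d^{1/4}$. We obtain a face of $H$ with an affine image within Hausdorff distance $O(4^{-s})$ of the unit disc. Let $c_1,c_2\in\mathbb R^d$ be the linear parts of the two coordinates of this map.

A point of the image is optimal only for an arc of directions of length $O(2^{-s})$. So the maximum of $c_1+\lambda c_2$ over the face has $\Omega(2^s)$ linear pieces as a function of $\lambda\in[-1,1]$. After adding to $c_1$ a large multiple of a vector that exposes the face, the same holds for the maximum over $H$. Now project $H$ by $x\mapsto(c_1\cdot x,\ c_2\cdot x)$. $\square$

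## 3. A ROBUST SIMULATION

**Theorem 7.** *For every $\alpha>1$ there are $\beta>0$ and $C_0\ge1$ such that the following holds. Let $m\ge2$ and $0<\varepsilon\le1/2$ satisfy $m\log(m/\varepsilon)\le\beta\sqrt d$, and let $\kappa=(\varepsilon/m)^{C_0}$. With probability at least $1-\varepsilon$, for every rounded polytope $Q\subset\mathbb R^k$ with at most $m$ facets, there is an affine map $\lambda\mapsto c(\lambda)$ from $\mathbb R^k$ to $\mathbb R^d$ such that, whenever $\|\lambda\|\le1$, we have $\|c(\lambda)\|=O(1)$ and*
$$\left|\mathrm{val}_H(c(\lambda))-1-\kappa\,\mathrm{val}_Q(\lambda)\right|\le\kappa\varepsilon .$$

*High-level idea.* We represent each inequality of $Q$ by the average of a large group of rows. As in [12], the objective penalizes points that leave the intended face. The penalty is weak in directions where the tight rows are nearly singular. For this reason, we prescribe the averages on those directions as well, by taking $\nu>0$ in Lemma 4.

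### 3.1 Proof of Theorem 7

*Parameters.* Let $b_0=\log(m/\varepsilon)$. Let $\mu>0$ be a small constant, which is chosen before $\beta$. Set
$$g=\left\lfloor\frac{\mu d}{m^2b_0}\right\rfloor,\qquad D=2mg,\qquad\nu=\frac{\sigma_0D}d,\qquad p=\frac\varepsilon8,$$
$$\delta=\frac{pmg}{2n},\qquad\rho=\frac{\delta}{2Cm\sqrt{d/g}},\qquad\zeta=\frac{\rho\varepsilon}{2mR},\qquad\Lambda=\frac d{g\varepsilon}.$$
By hypothesis, $g\ge\lfloor\mu b_0/\beta^2\rfloor$, which is at least 4 for small $\beta$. Each of $\nu,\delta,\rho,\zeta$ is at least $\Lambda^{-O(1)}$, with constants independent of $\mu$ and $\beta$. Also $\Lambda\le2m^2b_0/(\mu\varepsilon)$. Hence $b=\log(1/\zeta)=O(b_0+\log(1/\mu))$, and
$$m^2gb=O(\mu\log(1/\mu))\,d .$$

Fix $\mu$ so small that $m^2gb\le\beta_2d/2$, $D\le\beta_1d$, and $n-mg\ge(1+\alpha)d/2$. Then fix $\beta$ so small that $g\ge b$ and $D\ge(\mu/\beta)\sqrt d\ge C_1\sqrt d$. Since $\zeta\le g/d$, all numerical hypotheses of Lemmas 4 and 5 now hold. With $\mu$ fixed, we have $\Lambda\le(m/\varepsilon)^{O(1)}$.

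*The groups.* Split the last $mg$ rows of $A$ into $m$ groups of size $g$, and let $A_0$ consist of the other rows. Let $\bar A$ be the $m\times d$ matrix of group averages. Then $G=\sqrt g\,\bar A$ is a Gaussian matrix. It is independent of $A_0$ and of all differences between rows of the same group.

Let $Z$ be the subspace orthogonal to these differences. It has codimension less than $mg$. On $Z$, every row of a group agrees with the group's average. On all of $H$, we have $\bar Ax\le\mathbf 1$. We may assume that $A$ satisfies (1), so that $\|\bar A\|\le C\sqrt{d/g}$.

*The faces.* Condition on the differences, and apply Lemma 4 to a subspace $U\subseteq Z$ of codimension $D$ in $\mathbb R^d$. At each $x_j$, at most $mg/2$ rows are nearly tight. Let $W_j$ be the subspace of $Z$ orthogonal to all rows that are tight or nearly tight at $x_j$. Then
$$\dim W_j\ge D-mg-mg/2=mg/2 .$$

For $k<m$, we choose the columns of $Y_j$ from $W_j$, one at a time. The vectors of $W_j$ orthogonal to the previous columns form a subspace of dimension at least $mg/4$. Let $u$ be a vertex of the intersection of $H_0$ with this subspace. At least $mg/4$ rows are tight at $u$, so (1) gives $\|u\|\ge\sqrt{mg}/(2C\sqrt d)$. We take $u/\|u\|$ as the next column.

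For $\|z\|\le k$, this choice gives
$$\rho\|A_0Y_jz\|_\infty\le\rho\|z\|_1\cdot2C\sqrt{d/(mg)}\le\delta .$$
The tight and nearly tight rows vanish on $Y_jz$. Therefore
$$x_j+\rho Y_jz\in H_0\cap Z\qquad\text{whenever }\|z\|\le k.\tag{6}$$

The points $x_j$ and the matrices $Y_j$ are independent of $G$, so we may apply Lemma 5 for every $k<m$. The total failure probability is at most $2p+m\zeta+e^{-\Omega(d)}\le\varepsilon$.

*The objective.* Given $Q=\{z:Bz\le\mathbf 1\}$, take $j$ satisfying (5). Drop the index $j$ from $I,s,\varphi,\pi,P,Y$, and write $T=T_j(B)$. Define
$$c(\lambda)=\varphi+\tau\pi^T\lambda,\qquad\text{where }\tau=\kappa/\rho .$$
For large $C_0$ we have $\tau\le1$, and so $\|c(\lambda)\|=O(1)$. Fix $\lambda$ with $\|\lambda\|\le1$, and note that $0\le\mathrm{val}_Q(\lambda)\le m$.

*Lower bound.* Let $z\in Q$ be optimal for $\lambda$, and let $x=x_j+\rho(1-\varepsilon/m)Yz$. By (6), $x\in H_0\cap Z$. By (4) and (5), every entry of $\bar Ax$ lies between $1-\rho m-\zeta R\ge-1$ and $1-\rho\varepsilon/m+\zeta R\le1$. Since $x\in Z$, it follows that $x\in H$. Its value is
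$$c(\lambda)\cdot x=1+\kappa(1-\varepsilon/m)\,\mathrm{val}_Q(\lambda)\ge1+\kappa\,\mathrm{val}_Q(\lambda)-\kappa\varepsilon .$$

*Upper bound.* Let $x\in H$ be arbitrary, and set
$$\Delta=1-\varphi\cdot x=\|s-A_Ix\|_1/|I|\in[0,2].$$
The entries of $s-A_Ix$ have absolute value at most 2, so
$$\|\Pi_sA_Ix\|^2\le\|s-A_Ix\|^2\le2\Delta d .\tag{7}$$
By the definition of $V_j$, this implies $\|x-Px\|\le\sqrt{2\Delta}/\nu$. Using (5) on $Px$, we get
$$\|(\bar A-T)x\|_\infty\le\zeta R+\left(\|\bar A\|+\|T\|\right)\sqrt{2\Delta}/\nu .$$
Now $\bar Ax\le\mathbf 1$, while $Tx=(1-\rho)(1-\Delta)\mathbf 1+B\pi x$ and $\Delta\le\sqrt{2\Delta}$. So, for some $K=\Lambda^{O(1)}$,
$$B\pi x\le\left(\rho+\zeta R+K\sqrt\Delta\right)\mathbf 1 .$$
That is, $\pi x\in(\rho+\zeta R+K\sqrt\Delta)\,Q$. Consequently,
$$\begin{aligned}c(\lambda)\cdot x&\le1-\Delta+\kappa\,\mathrm{val}_Q(\lambda)+\tau m\zeta R+\tau mK\sqrt\Delta\\&\le1+\kappa\,\mathrm{val}_Q(\lambda)+\kappa\varepsilon/2+(\tau mK)^2/4 .\end{aligned}$$
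The last term is at most $\kappa\varepsilon/2$ provided that $\kappa\le2\rho^2\varepsilon/(mK)^2$. This bound is at least $(\varepsilon/m)^{O(1)}$, so the condition holds for a large enough $C_0$. $\square$

## 4. HARDNESS FOR ALMOST EVERY POLYTOPE

**Theorem 8.** *Fix $\alpha>1$ and $\gamma>0$. There are sets $\mathcal G_d$ of $n\times d$ matrices, of Gaussian measure $1-o(1)$, such that the following holds for every family $H_d=H(A_d)$ with $A_d\in\mathcal G_d$, and every language $L\in\mathsf P$.*

1. *A log-space reduction with polynomial advice maps each $w\in\{0,1\}^t$ to a rational objective $c$ for $H_d$, where $d=\mathsf{poly}(t)$. If $w\in L$ then $\mathrm{val}_{H_d}(c)\ge1+2^{-\sqrt d}$, and otherwise $\mathrm{val}_{H_d}(c)<1$.*
2. *A polylog-space reduction with quasi-polynomial advice maps each $w\in\{0,1\}^t$ to a rational objective $c$ for $H_d$, where $d=2^{\mathsf{polylog}(t)}$. If $w\in L$ then $\mathrm{val}_{H_d}(c)\ge1+d^{-\gamma}$, and otherwise $\mathrm{val}_{H_d}(c)<1$.*

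*The advice depends on $L$, $t$ and $A_d$, but not on $w$. Both statements remain true if the entries of $A_d$ are rounded to multiples of $2^{-d}$.*

### 4.1 Two Hard Polytopes

The first polytope is the circuit polytope of [7], with the input enforced by a penalty as in [12]. Take a circuit of AND and NOT gates for $L$, with $s=\mathsf{poly}(t)$ wires in topological order. The inputs are wires $1,\dots,t$ and the output is wire $s$. Define $Q_0\subseteq[0,1]^s$ by the following constraints, where $i$ is the output wire of a gate and $j,j'$ are its input wires:

- for a NOT gate, $x_i=1-x_j$;
- for an AND gate, $x_i\le x_j$, $x_i\le x_{j'}$ and $x_i\ge x_j+x_{j'}-1$.

There are at most $5s$ inequalities.

Let $w_1,\dots,w_s$ be the wire values on input $w$. For $x\in Q_0$, the error $|x_i-w_i|$ at the output of a gate is at most the sum of the errors at its inputs. So $|x_s-w_s|\le2^s\sum_{i\le t}|x_i-w_i|$. It follows that
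$$f_w(x)=x_s-2^s\sum_{i\le t}|x_i-w_i|$$
has maximum exactly $w_s$ on $Q_0$. This function is affine on $[0,1]^s$, and its values there differ by at most $2^{2s}$.

The second polytope is the set of no-signaling strategies. We use the following form of Theorem 3 of [12] and its construction.

**Theorem 9 ([12]).** *For every $L\in\mathsf P$ and input length $t$, there is a polytope $Q_0$ inside a unit cube, with $2^{\mathsf{polylog}(t)}$ variables and constraints, such that the following holds. A polylog-space reduction maps each $w\in\{0,1\}^t$ to a linear function $f_w$ with non-negative dyadic coefficients. The maximum of $f_w$ on $Q_0$ is 1 if $w\in L$, and at most $1/2$ otherwise.*

### 4.2 Proof of Theorem 8

*Proof.* Let $\mathcal G_d$ consist of the matrices that satisfy (1), as well as the conclusion of Theorem 7 for two settings of the parameters:

1. $m=\lfloor\beta'd^{1/4}\rfloor$ and $\varepsilon=2^{-m}$, for a small constant $\beta'$. Here $\kappa\varepsilon\ge2^{-\sqrt d}$.
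2. $m=\lfloor d^{\gamma'}\rfloor$ and $\varepsilon=1/m$, for $\gamma'=\min\{1/3,\ \gamma/(2C_0+1)\}$. Here $\kappa\varepsilon\ge d^{-\gamma}$.

For part 1 we use the first setting and the circuit polytope. For part 2 we use the second setting and Theorem 9. Put $W=1/(16\varepsilon)$. In either case we can choose $d$, of the stated order, such that $Q_0$ has at most $m$ variables and inequalities, $W\ge1$, and the values of each $f_w$ on $Q_0$ differ by at most $W$.

Write $Q_0=q+\Phi Q$, with $Q$ rounded and $\Phi$ linear. Define $\lambda$ by
$$f_w(q+\Phi z)=f_w(q)+W\lambda\cdot z .$$
Since $Q$ contains the unit ball, $\|\lambda\|\le1$. Theorem 7 gives
$$\left|\mathrm{val}_H(c(\lambda))-1-\frac\kappa W\Big(\max_{Q_0}f_w-f_w(q)\Big)\right|\le\kappa\varepsilon .$$
Let $v=1+\frac\kappa W\left(\frac34-f_w(q)\right)$, which lies in $[1/2,3/2]$. Then $\mathrm{val}_H(c(\lambda))$ is at least $v+3\kappa\varepsilon$ if $w\in L$, and at most $v-3\kappa\varepsilon$ otherwise. The reduction outputs $c(\lambda)/v$ as a vector of fractions. Its value is at least $1+2\kappa\varepsilon$ in the first case, and at most $1-2\kappa\varepsilon$ in the second.

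Both $c(\lambda)$ and $v$ are affine functions of the coefficients of $f_w$. These functions do not depend on $w$, and their own coefficients are polynomially bounded. The advice lists them to $\mathsf{poly}(d)$ bits, which changes the value by less than $\kappa\varepsilon/2$. Evaluating them takes space $O(\log d)$, in addition to the space needed to produce $f_w$.

Finally, rounding $A$ changes it by $O(d2^{-d})$ in operator norm. By (1), this changes every value by a factor of $1\pm O(d2^{-d})$, which the remaining margin absorbs. $\square$

*Remark (one-sided constraints).* For $\alpha>2$, the proofs also apply to $\{x:Ax\le\mathbf 1\}$. Theorem 1, Corollary 6 and part 1 of Theorem 8 are unchanged, and part 2 holds with $d^{-1/2-\gamma}$ in place of $d^{-\gamma}$. Tightness now refers to $a_i\cdot x$, without the absolute value. The columns of $Y_j$ in Section 3 are still chosen using the symmetric polytope. Two estimates need attention.

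The first is the radius. Gordon's inequality [10] states that, for a set $\mathcal Y$ of unit vectors and a standard Gaussian vector $h$,
$$\mathbb E\min_{\|x\|=1}\max_{y\in\mathcal Y}\,y\cdot A_0x\ \ge\ \mathbb E\max_{y\in\mathcal Y}\,y\cdot h-\sqrt d .$$
For the non-negative unit vectors, the right side is $(1-o(1))\sqrt{n_0/2}-\sqrt d$. This is $\Omega(\sqrt d)$ if we keep $n_0\ge(2+\alpha)d/2$. Since $A_0x\le\mathbf 1$ implies $y\cdot A_0x\le\sqrt n$ for these $y$, concentration again gives $R=O(1)$ with probability $1-e^{-\Omega(d)}$.

The second is (7). The slacks are now bounded by $O(\sqrt d)$ instead of 2, while $\Delta=O(1)$. This multiplies $K$ by $O(d^{1/4})$, and so divides $\kappa$ by $O(\sqrt d)$.

## 5. A SMALL-SPACE APPROXIMATION

We end by showing that the large approximation gaps of [12] do not extend to the random polytope $H$. The algorithm is a restarted subgradient method, as in Nesterov's optimization in relative scale [16], and we claim no novelty for the method. It needs no preprocessing.

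**Theorem 10.** *Let $A$ be rounded to multiples of $2^{-d}$. With probability $1-e^{-\Omega(d)}$, a deterministic algorithm approximates $\mathrm{val}_H(c)$ within a factor of $1+\varepsilon$, for every rational $c$ and $\varepsilon\in(0,1)$, in space $O((\log d+\varepsilon^{-2})\log N)$. Here $N$ is the length of the input $(A,c,\varepsilon)$.*

*Proof.* With the stated probability, the rounded matrix satisfies (1) and (2), with $C$ and $R$ doubled. Assume that $c\ne0$, and scale it so that $1\le\|c\|\le2$. Write $v=\mathrm{val}_H(c)$ and
$$F(y)=\|y\|_1+R\,\|A^Ty-c\| .$$
For $x\in H$ we have $c\cdot x=y\cdot Ax+(c-A^Ty)\cdot x\le F(y)$. By duality, some $y^*$ has $A^Ty^*=c$ and $\|y^*\|_1=v$. Thus $\min F=v$.

The function $F$ is $O(\sqrt d)$-Lipschitz. Applying (2) to $y-y^*$ gives $\|y-y^*\|=O(F(y)/\sqrt d)$. For a $\Gamma$-Lipschitz convex function and a starting point within distance $r$ of a minimizer, the best of $T$ subgradient iterates with step size $r/(\Gamma\sqrt T)$ has error at most $r\Gamma/\sqrt T$. Hence, from any $y$, a phase of $O(\eta^{-2})$ steps finds $y'$ with
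$$F(y')\le v+\eta F(y).$$

Start from $y=0$, where $F(0)=R\|A^Ty^*\|=O(\sqrt d)\,v$. After $O(\log d)$ phases with $\eta=1/2$, we have $F\le3v$. One more phase, with $\eta=\varepsilon/4$, gives $F\le(1+3\varepsilon/4)v$.

Since $v=\Omega(1/\sqrt d)$, all step sizes and target errors are at least $(\varepsilon/d)^{O(1)}$. So it suffices to keep $O(\log(d/\varepsilon))$ bits in each coordinate. Each step is then a log-space map on a state of length $\mathsf{poly}(N)$. Composing $O(\log d+\varepsilon^{-2})$ such maps gives the stated space bound. $\square$
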